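\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\MinHit}{\mathsf{MinHit}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\DR}{\mathsf{DR}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf How Many Attackers Can Selfish Defenders Catch on $n$ Vertices?\\ A Tight Bound from Euclid's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network security game of Mavronicolas, Monien and Papadopoulou, attackers choose vertices of an $n$-vertex graph, while $\delta$ selfish defenders choose edges and share the attackers they catch. The {\it Defense-Ratio} of a Nash equilibrium is the reciprocal of the expected fraction caught. For $\delta<n/2$, those authors characterized the graphs that attain the lower bound $n/(2\delta)$, and they showed that none does unless $\delta$ divides $n$. What is the optimum for the other values of $\delta$, and which graphs attain it?

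We answer both questions with a nonlinear version of Euclid's algorithm, which computes certain numbers $\Phi_s(d,m)$.
\begin{itemize}
\item For all $\delta<n/2$, the least Defense-Ratio over $n$-vertex graphs is $1/\Phi_2(\delta,n)$. A graph attains it if and only if it has a {\it $\delta$-Euclidean Fractional Perfect Matching}. The earlier characterization is the case where $\delta$ divides $n$.
\item For every bipartite graph with edge cover number $\beta'>\delta$, the least Defense-Ratio is $1/\Phi_1(\delta,\beta')$.
\end{itemize}
We also show that recognizing the optimal graphs is $\mathcal{NP}$-complete for every fixed $\delta\ge2$, classify this problem for every fixed integer value of $n/\delta\ge 2$, and determine the largest Defense-Ratio of every graph.
\end{abstract}

\section{Introduction}

\subsection{The Model and its Rationale}

Mavronicolas, Monien and Papadopoulou~\cite{MMP} modeled a network under decentralized protection as a game on a graph $G=\langle V,E\rangle$ with $n$ vertices, none of them isolated. Each of $\alpha$ {\it attackers} picks a vertex and hopes to escape. Each of $\delta$ {\it defenders} picks an edge and catches the attackers at its ends. Defenders who meet at a vertex split its attackers equally. All players randomize independently. The {\it Defense-Ratio} of a Nash equilibrium is $\alpha$ divided by the expected number of attackers caught.

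The Defense-Ratio is at least $\max\{1,n/(2\delta)\}$, and $G$ is called {\it Defense-Optimal} if some equilibrium attains this bound. The main theorem of~\cite{MMP} says that, for $\delta\le n/2$, a graph is Defense-Optimal if and only if it has a {\it $\delta$-Partitionable Fractional Perfect Matching}. This forces $\delta$ to divide $n$, and it is $\mathcal{NP}$-complete to decide for $\delta=n/3$. Write $\beta'(G)$ for the size of a Minimum Edge Cover. It is also shown there that $G$ is never Defense-Optimal for $n/2<\delta<\beta'(G)$, and always is for $\delta\ge\beta'(G)$.

The bound $n/(2\delta)$ makes no allowance for two defenders guarding the same vertex. When $\delta$ does not divide $n$, independent defenders must either risk such collisions or carry unequal loads. The results of~\cite{MMP} say neither how much this costs nor which graphs make the cost smallest.

\subsection{Contribution}

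Let $\Phi_s(d,m)$ be the maximum of $\min_v\big(1-\prod_i(1-p_{iv})\big)$ over all matrices $(p_{iv})\in[0,1]^{d\times m}$ with row sums at most $s$. We solve this non-convex problem for $sd<m$ (Theorem~\ref{thm:euclid}). Its value is the unique $h\in(0,1)$ for which the iteration
\begin{equation}\label{eq:map}
(s,h)\ \longmapsto\
\begin{cases}
(s-h,\ h), & \text{if } s>h,\\[2pt]
\big(s,\ \frac{h-s}{1-s}\big), & \text{if } s<h,
\end{cases}
\end{equation}
takes the same branches as the subtractive Euclidean algorithm on $(m,d)$ and reaches equality at the same step. The optimal matrix is unique up to permutations. Moreover, the attackers can be placed so that selfish defenders are content to play it (Proposition~\ref{prop:weights}). Our results for the game are these.

\begin{itemize}
\item \underline{Few defenders ($\delta<n/2$).} Our main result, Theorem~\ref{thm:main}, is that every equilibrium has Defense-Ratio at least $1/\Phi_2(\delta,n)$, and that $G$ attains this bound if and only if it has a $\delta$-Euclidean Fractional Perfect Matching (Definition~\ref{def:euclid}). The complete graph has one, so the bound is tight for {\em every} such pair $(n,\delta)$. If $\delta$ divides $n$, this is the theorem of~\cite{MMP}. Otherwise the new bound is strictly larger than $n/(2\delta)$.

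For example, let $n=2\delta+1$. The earlier bound says that at least a fraction $1/n$ of the attackers escapes. The true minimum is $(1+o(1))\ln n/n$ (Corollary~\ref{cor:friend}).

\item \underline{Complexity.} Recognizing the graphs that attain either bound is $\mathcal{NP}$-complete for every fixed $\delta\ge2$. For a fixed integer $k=n/\delta\ge2$, recognizing Defense-Optimal graphs is polynomial if $k\in\{2,4,6\}$ and $\mathcal{NP}$-complete otherwise (Theorem~\ref{thm:complexity}). The cases $k=2,3$ are from~\cite{MMP}.

\item \underline{Many defenders.} If $G$ has an independent set of size $\beta'(G)$, as every bipartite graph does, its least Defense-Ratio is $1/\Phi_1(\delta,\beta'(G))$ for all $\delta<\beta'(G)$ (Theorem~\ref{thm:bipartite}). For these graphs, the impossibility result for the middle range becomes an exact value.

\item \underline{Worst-case equilibria.} For all $G$ and $\delta$, the largest Defense-Ratio is $1/(1-(1-1/\rho)^\delta)$, where $\rho$ is the fractional edge cover number (Theorem~\ref{thm:worst}). Worst-case equilibria are the first open problem listed in~\cite{MMP}.
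\end{itemize}

\subsection{Related Work and Comparison}

The closest work is~\cite{MMP}. For one defender, the connection between optimal defense and Fractional Perfect Matchings is due to Mavronicolas {\it et al.}~\cite{MPPPS}. Akrida {\it et al.}~\cite{ADMS} let a single defender scan a connected subgraph, and they express the Defense-Ratio by a linear program. Our results for $\delta=1$ follow from these two papers.

Jiang {\it et al.}~\cite{JPQST} and Lou {\it et al.}~\cite{LSV} study the loss caused by uncoordinated defenders in other security games. The number $\Phi_s(d,m)$ is, for $s\in\{1,2\}$, a {\it team-maxmin value} in the sense of von Stengel and Koller~\cite{SK}; see~\cite{BCDG} for general bounds and algorithms. By~\cite{SK}, a team-maxmin profile extends to a Nash equilibrium when the team has a common payoff. Our defenders compete for shares, so that theorem does not apply.

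The integer matrix $Z(d,m)$ used below is not new. Loukaki~\cite{L} and Etkind and Lev~\cite{EL} use Euclid's algorithm in this way to build arrays of minimum support with constant row and column sums. We know of no earlier work that gives the optimality of its nonlinear counterpart or the equilibrium supporting it.

\subsection{Road Map}

Section~\ref{sec:prelim} contains the graph-theoretic definitions, and Section~\ref{sec:comb} solves the matrix problem. Section~\ref{sec:game} recalls the game, and Section~\ref{sec:structure} constructs the attackers' strategies. Sections~\ref{sec:few}, \ref{sec:many} and~\ref{sec:worst} deal with few defenders, many defenders and worst-case equilibria. Section~\ref{sec:end} lists what remains open.

\section{Background and Preliminaries from Graph Theory}\label{sec:prelim}

\subsection{Basics}

Graphs are simple and have no isolated vertices. For $X\subseteq V$, let $\Gamma(X)$ be the set of vertices with a neighbor in $X$; it may meet $X$. The {\it load} of $f:E\to\mathbb{R}_{\ge0}$ at $v$ is $\sum_{e\ni v}f(e)$. We call $f$ a {\it Fractional Perfect Matching} if all loads equal $1$, and a {\it Fractional Edge Cover} if all are at least $1$.

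We use the following standard facts~\cite{S}. The minimum total weight $\rho(G)$ of a Fractional Edge Cover equals the maximum total weight of a {\it Fractional Independent Set}, that is, of a function $y:V\to\mathbb{R}_{\ge0}$ with $y(u)+y(v)\le1$ for every edge $uv$. Some maximum $y$ has values in $\{0,\frac12,1\}$. By K\"onig's theorem, a bipartite graph has an independent set of size $\beta'(G)$.

A vector $b\in\mathbb{R}_{\ge0}^V$ is {\it realizable} if it is the vector of loads of some $f:E\to\mathbb{R}_{\ge0}$. Write $b(X)=\sum_{v\in X}b(v)$. The next lemma is the usual weighted form of Hall's condition.

\begin{lemma}\label{lem:hall}
A vector $b\ge0$ is realizable if and only if $b(X)\le b(\Gamma(X))$ for all $X\subseteq V$.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, the condition holds if and only if there is $\gamma\ge0$ on ordered pairs of adjacent vertices with $\sum_u\gamma(u,v)=\sum_u\gamma(v,u)=b(v)$ for all $v$. Given $\gamma$, take $f(uv)=\frac12(\gamma(u,v)+\gamma(v,u))$. Given $f$, take $\gamma(u,v)=f(uv)$.
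\end{proof}

\subsection{$\delta$-Partitionable Fractional Perfect Matchings}

A Fractional Perfect Matching is {\it $\delta$-Partitionable}~\cite{MMP} if its support splits into $\delta$ vertex-disjoint edge sets, each of weight $n/(2\delta)$. Equivalently, each of these sets covers $n/\delta$ vertices. Call a vertex set {\it good} if it is spanned by vertex-disjoint edges and odd cycles.

\begin{proposition}[{\cite[Sections 2.4 and 7.2]{MMP}}]\label{prop:old}
For $\delta\le n/2$, the following are equivalent: $G$ is Defense-Optimal; $G$ has a $\delta$-Partitionable Fractional Perfect Matching; $V$ splits into $\delta$ good sets of size $n/\delta$.
\end{proposition}

\subsection{$\delta$-Euclidean Fractional Perfect Matchings}\label{sec:pattern}

We mark some cells of a $d\times m$ array in stages $t=1,2,\ldots$. At stage $t$, there are $d_t$ rows and $m_t$ columns still present, with $(d_1,m_1)=(d,m)$. For $k=1,\ldots,\min\{d_t,m_t\}$, {\it pair} the $k$th present row with the $k$th present column, and mark their common cell with $t$.
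\begin{itemize}
\item If $d_t\le m_t$, then $t$ is a {\it column stage}: delete the $d_t$ paired columns.
\item If $d_t>m_t$, then $t$ is a {\it row stage}: delete the $m_t$ paired rows.
\end{itemize}
This is Euclid's algorithm. It ends with a column stage $T$ in which $d_T=m_T$.

For $x=(x_1,\ldots,x_T)$, let $\mathcal{E}(x)$ be the $d\times m$ matrix with $x_t$ in the cells marked $t$ and zeros elsewhere. Let $Z(d,m)$ be $\mathcal{E}(x)$ for $x_t=\min\{d_t,m_t\}$. For example,
\[
Z(3,8)=\begin{pmatrix}3&0&0&3&0&0&2&0\\0&3&0&0&3&0&0&2\\0&0&3&0&0&3&1&1\end{pmatrix}.
\]
By backward induction, the part of $Z(d,m)$ present at stage $t$ has row sums $m_t$ and column sums $d_t$.

\begin{definition}\label{def:euclid}
A Fractional Perfect Matching $f$ is {\bf\em $\delta$-Euclidean} if $f=f_1+\cdots+f_\delta$ with all $f_i\ge0$ and, for some ordering of $V$ common to all $i$, the loads of $f_i$ form the $i$th row of $Z(\delta,n)/\delta$.
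\end{definition}

The columns of $Z(\delta,n)/\delta$ sum to $1$. So such an $f$ exists if and only if some ordering of $V$ makes every row of $Z(\delta,n)$ realizable. If $\delta$ divides $n$, then $Z(\delta,n)/\delta=(I\,|\cdots|\,I)$, and $\delta$-Euclidean means $\delta$-Partitionable.

\section{A Combinatorial Theorem}\label{sec:comb}

For $P=(p_{iv})\in[0,1]^{d\times m}$, the {\it miss probability} of column $v$ is $\prod_i(1-p_{iv})$, and $\Hit(v)$ is one minus this product. Recall that $\Phi_s(d,m)$ is the maximum of $\min_v\Hit(v)$ subject to row sums at most $s$, where $s>0$. The maximum exists by compactness, and the union bound gives $0<\Phi_s(d,m)\le sd/m$.

Call $P$ an {\it $(s,h)$-cover} if all row sums are at most $s$ and $\Hit(v)\ge h$ for all $v$. The cover is {\it tight} if all these inequalities are equalities. A pair $(s,h)$ with $s>0$ and $0<h<1$ is {\it critical} for $(d,m)$ if a $d\times m$ $(s,h)$-cover exists and every such cover is tight.

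\subsection{Two Exchange Arguments}

\begin{lemma}\label{lem:critical}
If $h=\Phi_s(d,m)<1$, then $(s,h)$ is critical for $(d,m)$.
\end{lemma}

\begin{proof}
Suppose that some cover is not tight. If $\Hit(v)>h$ for some $v$, decrease a positive entry of column $v$ slightly. So we may assume that some row has sum less than $s$. Increase its entries slightly in all columns with $\Hit(v)=h$. All entries of those columns were less than $1$, so now $\Hit(v)>h$ for every $v$. This contradicts the maximality of $h$.
\end{proof}

The next lemma shows that a greedy step is forced.

\begin{lemma}\label{lem:exchange}
Let $(s,h)$ be critical, and let $P$ be an $(s,h)$-cover.
\begin{enumerate}
\item[\sf (i)] If $s\ge h$, every row of $P$ has an entry equal to $h$.
\item[\sf (ii)] If $s\le h$, every column of $P$ has an entry equal to $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $P$ is tight, its entries are at most $\min\{s,h\}<1$. To {\it add} $y\in[0,1]$ to an entry $e$ will mean to replace it by $\min\{1,e+y\}$. As $1-e-y\le(1-e)(1-y)$, this multiplies the miss probability of its column by at most $1-y$.

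{\sf (i)} Let $a=p_{iv}>0$ be a largest entry of row $i$, and suppose that $a<h$. Then column $v$ has another positive entry $c=p_{jv}$, and
\[
a+c(1-a)\le\Hit(v)=h\le s.
\]
So the other entries of row $i$ sum to at least $c(1-a)$. Choose $y_u\ge0$, for $u\ne v$, with $(1-a)y_u\le p_{iu}$ and $\sum_u y_u=c$. Replace $p_{iv}$ by $a+c(1-a)$ and $p_{jv}$ by $0$. For each $u\ne v$, subtract $(1-a)y_u$ from $p_{iu}$ and add $y_u$ to $p_{ju}$.

No row sum increases, and $\Hit(v)$ is unchanged. For $u\ne v$ we have $1-a\le1-p_{iu}$, so the miss probability of $u$ is multiplied by at most $(1+y_u)(1-y_u)$. This factor is at most $1$, and it is less than $1$ for some $u$. We have obtained a cover that is not tight, a contradiction.

{\sf (ii)} Let $a=p_{iv}>0$ be a largest entry of column $v$, and suppose that $a<s$. Then row $i$ has another positive entry $b=p_{iu}$, and $a+b\le s\le h$. Replace $p_{iv}$ by $a+b$ and $p_{iu}$ by $0$. Now $\Hit(v)>h$, whereas erasing the rest of column $v$ would leave $\Hit(v)=a+b\le h$. By continuity, we can subtract amounts $y_j\in[0,p_{jv}]$ from the entries $p_{jv}$, $j\ne i$, so that $\Hit(v)=h$ again. Do so, and add $y_j$ to $p_{ju}$ for each $j\ne i$. No row sum increases.

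Put $Y=\sum_jy_j$. Since the original entries satisfy $p_{jv}\le a$,
\[
\frac{1-a}{1-a-b}=\prod_{j\ne i}\Big(1+\frac{y_j}{1-p_{jv}}\Big)\le\exp\Big(\frac{Y}{1-a}\Big).
\]
Hence, by Bernoulli's inequality with exponent $1-a\in(0,1)$,
\[
\prod_{j\ne i}(1-y_j)\le e^{-Y}\le\Big(1-\frac{b}{1-a}\Big)^{1-a}<1-b.
\]
The miss probability of $u$ has been multiplied by at most $\prod_j(1-y_j)/(1-b)<1$. Again we have a cover that is not tight.
\end{proof}

\subsection{The Optimal Matrix}

For $s>0$ and $0<h<1$, let $(s_1,h_1)=(s,h),(s_2,h_2),\ldots$ be the orbit of~\eqref{eq:map}, stopped when $s_t=h_t$. Always $s_t>0$ and $0<h_t<1$, and both sequences are non-increasing. Say that $(s,h)$ {\it follows} $(d,m)$ if
\[
\sgn(s_t-h_t)=\sgn(m_t-d_t)\qquad\text{for }t=1,\ldots,T,
\]
where $\sgn(0)=0$.

\begin{theorem}\label{thm:euclid}
Assume that $sd<m$, and let $h=\Phi_s(d,m)$.
\begin{enumerate}
\item[\sf (1)] $h$ is the unique number in $(0,1)$ such that $(s,h)$ follows $(d,m)$.
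\item[\sf (2)] Up to permutations of rows and columns, the only $(s,h)$-cover is
\[
P_s(d,m):=\mathcal{E}(x),\qquad x_t=\min\{s_t,h_t\}.
\]
The part of it present at stage $t$ is a tight $(s_t,h_t)$-cover, and $x_1\ge\cdots\ge x_T>0$.
\item[\sf (3)] For $s\in\{1,2\}$, $h$ is computable to within $2^{-b}$ in time polynomial in $d+m$ and $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:critical}, $(s,h)$ is critical. We show by induction on $d+m$ that {\em every} critical pair follows $(d,m)$ and satisfies {\sf (2)}, whether or not $sd<m$. Let $P$ be a cover; it is tight.

Assume first that $s\ge h$. By Lemma~\ref{lem:exchange}, each row has an entry $h$, which must be the only nonzero entry of its column. So $d\le m$, and $P=(hI_d\,|\,P')$ after a permutation. The rows of $P'$ sum to $s-h$, and its columns, if any, are nonzero. Thus $s=h$ if and only if $m=d$, and in that case we are done. Otherwise $P'$ is an $(s-h,h)$-cover. Any other such cover can be substituted for $P'$ in $P$ and must therefore be tight. So $(s-h,h)$ is critical for $(d,m-d)$, and the induction hypothesis applies.

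Assume now that $s<h$. Each column has an entry $s$, which must be the only nonzero entry of its row. After a permutation, $P$ consists of $sI_m$ above a matrix $P'$, and $d>m$ because $s<h$. The columns of $P'$ have miss probability $(1-h)/(1-s)$. By the same substitution argument, $\big(s,\frac{h-s}{1-s}\big)$ is critical for $(d-m,m)$. This completes the induction.

For uniqueness, let $h<h'<1$, and let $(s'_t,h'_t)$ be the orbit of $(s,h')$. Until the two orbits take different branches, \eqref{eq:map} preserves the inequalities $s'_t\le s_t$ and $h'_t>h_t$. Since $s_T=h_T$, there is a first $t\le T$ with $\sgn(s'_t-h'_t)\ne\sgn(m_t-d_t)$, and there the left side is the smaller. For $0<h'<h$, it is the larger, by the symmetric argument. This proves {\sf (1)}.

It also gives a test that compares a rational $h'$ with $h$ in at most $T\le d+m$ steps. For a positive fraction in lowest terms, put $\lambda(p/q)=\log_2\max\{p,q\}$. The number created in step $t$ has $\lambda$-value at most $\lambda(s'_t)+\lambda(h'_t)$. Hence $d_t\lambda(s'_t)+m_t\lambda(h'_t)$ never increases during the test, and all numbers have polynomial length. Bisection now gives {\sf (3)}.
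\end{proof}

The entries of $P_s(d,m)$ may be irrational. For questions of realizability, the next lemma lets us replace them by integers.

\begin{lemma}\label{lem:sign}
Assume that $sd<m$, and write $P_s(d,m)=(p_{iv})$ and $Z(d,m)=(z_{iv})$. For each row $i$ and each $\varepsilon\in\{-1,0,1\}^m$,
\[
\sgn\sum_v\varepsilon_vp_{iv}=\sgn\sum_v\varepsilon_vz_{iv}.
\]
\end{lemma}

\begin{proof}
For $t<T$, we have $x_{t+1}=x_t$ exactly when either $t$ is a column stage and $s_{t+1}\ge h_{t+1}$, or $t$ is a row stage and $s_{t+1}\le h_{t+1}$. The same holds for the entries of $Z(d,m)$, with $(m_t,d_t)$ in place of $(s_t,h_t)$. By Theorem~\ref{thm:euclid}, row $i$ therefore has the same classes of equal nonzero entries in both matrices, in the same order of size.

We claim that each nonzero entry of the row exceeds the sum of all strictly smaller ones. Consider an entry $x_t$ for which a smaller nonzero entry exists. Then row $i$ survives stage $t$, so $t$ is a column stage. There is a first row stage $r>t$, since otherwise all later entries would equal $h_t$. Now $x_t=\cdots=x_{r-1}=h_r$. So the smaller entries lie in the part present at stage $r$, where the row sum is $s_r<h_r$. The same proof applies to $Z(d,m)$.

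In both matrices, the sign is thus that of $\sum_{v\in C}\varepsilon_v$, where $C$ is the class of largest value for which this integer is nonzero. If there is no such class, both sums vanish.
\end{proof}

\section{Game-Theoretic Framework}\label{sec:game}

A {\it mixed profile} $\sigma$ gives each of $\alpha\ge1$ attackers a distribution on $V$ and each defender $i\in\{1,\ldots,\delta\}$ a distribution $\sigma_i$ on $E$. An attacker earns $1$ if no chosen edge contains her vertex, and $0$ otherwise. At each end of her edge, a defender earns the number of attackers there divided by the number of defenders there.

Let $p_{iv}$ be the load of $\sigma_i$ at $v$. We call $(p_{iv})$ the {\it hitting matrix}; its rows sum to $2$. Vertex $v$ is guarded with probability $\Hit(v)$, and we put $\MinHit_\sigma=\min_v\Hit(v)$. Let $\mathsf{A}(v)$ be the expected number of attackers at $v$. Since $1/(k+1)=\int_0^1(1-z)^k\,dz$, the expected share of defender $i$ at $v$, should she choose an edge containing $v$, is
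\begin{equation}\label{eq:prop}
\Prop_i(v)=\int_0^1F_{iv}(z)\,dz,\qquad F_{iv}(z)=\prod_{j\ne i}(1-zp_{jv}).
\end{equation}

\begin{proposition}[{\cite[Sections 5.1, 5.2 and 6.1]{MMP}}]\label{prop:nash}
A profile $\sigma$ is a Nash equilibrium if and only if
\begin{enumerate}
\item[\sf (1)] $\Hit(v)=\MinHit_\sigma$ whenever $\mathsf{A}(v)>0$, and
\item[\sf (2)] each defender $i$ uses only edges $uv$ that maximize $\mathsf{A}(u)\Prop_i(u)+\mathsf{A}(v)\Prop_i(v)$.
\end{enumerate}
In that case, the defenders' total expected utility is $\alpha\cdot\MinHit_\sigma>0$, and the Defense-Ratio is $\DR_\sigma=1/\MinHit_\sigma$.
\end{proposition}

\section{The Structure of Optimal Nash Equilibria}\label{sec:structure}

The matrix $P_s(d,m)$ is best for the defenders as a group. We now find weights for the attackers under which no single defender gains by leaving it. Formula~\eqref{eq:prop} defines $\Prop_i(v)$ for any matrix.

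\begin{proposition}\label{prop:weights}
Assume that $sd<m$, and let $(p_{iv})=P_s(d,m)$. There are positive numbers $w(v)$ and $U_i$ such that
\[
w(v)\,\Prop_i(v)\le U_i\quad\text{for all $i$ and $v$, with equality if }p_{iv}>0.
\]
\end{proposition}

\begin{proof}
When a row or column is deleted in the process of Section~\ref{sec:pattern}, call its partner in that stage its {\it parent}. A parent is deleted later than its child, or never. This gives a rooted forest on the rows and columns. Its edges are the nonzero cells, and its roots are the $d_T$ rows that are never deleted. Since $x_1\ge\cdots\ge x_T$, the entries do not increase along a path towards a root.

Put $U_i=1$ at the roots. The required equalities then determine positive values of all $w(v)$ and $U_i$ along the forest. Define
\[
W(v)=w(v)\int_0^1\prod_j(1-zp_{jv})\,dz .
\]
If $p_{iv}=0$, then $w(v)\Prop_i(v)=W(v)$. So it suffices to prove that $W(v)\le1\le U_i$ for all $v$ and $i$.

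{\it The rows.} Let row $j$ have parent $v$, and let $v$ have parent $i$. Then $p_{jv}\ge p_{iv}$, so $F_{jv}\ge F_{iv}$ on $[0,1]$. Hence
\[
U_j=w(v)\Prop_j(v)\ge w(v)\Prop_i(v)=U_i.
\]
By induction from the roots, $U_j\ge1$ for all $j$.

{\it The columns.} Whenever $p_{iv}>0$, we have
\begin{equation}\label{eq:W}
W(v)=U_i\,(1-p_{iv}\mu_{iv}),\qquad\text{where }\ \mu_{iv}=\frac{\int_0^1zF_{iv}(z)\,dz}{\int_0^1F_{iv}(z)\,dz}.
\end{equation}
Let column $v$ be deleted at stage $t$, with parent $i$. If $i$ is a root, \eqref{eq:W} gives $W(v)\le1$. Otherwise, let column $u$ be the parent of $i$.

Apart from $p_{iv}$, the nonzero entries of column $v$ are the numbers $x_r$, one for each row stage $r<t$. Column $u$ is present at all those stages, so it contains the same numbers. They lie in rows deleted before stage $t$, and hence not in row $i$. Therefore $F_{iu}=g\cdot F_{iv}$, where $g$ is a possibly empty product of factors $1-zp$ with $0<p<1$. In particular, $g$ is positive and non-increasing on $[0,1]$.

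Under the probability density proportional to $F_{iv}$, the increasing function $z$ and the non-increasing function $g(z)$ have non-positive covariance. So
\[
\mu_{iu}=\frac{\mathbb{E}[z\,g(z)]}{\mathbb{E}[g(z)]}\le\mathbb{E}[z]=\mu_{iv}.
\]
Also $p_{iu}\le p_{iv}$. Applying~\eqref{eq:W} to the cells $(i,v)$ and $(i,u)$ gives $W(v)\le W(u)$. By induction from the roots, $W(v)\le1$ for all $v$.
\end{proof}

\section{Few Defenders}\label{sec:few}

\subsection{The Tight Bound and its Characterization}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ have $n$ vertices, and assume that $\delta<n/2$.
\begin{enumerate}
\item[\sf (1)] Every Nash equilibrium $\sigma$ satisfies $\DR_\sigma\ge1/\Phi_2(\delta,n)$.
\item[\sf (2)] Some Nash equilibrium attains this bound if and only if $G$ has a $\delta$-Euclidean Fractional Perfect Matching.
\item[\sf (3)] The complete graph $K_n$ attains the bound.
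\item[\sf (4)] $1/\Phi_2(\delta,n)\ge n/(2\delta)$, with equality if and only if $\delta$ divides $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=\Phi_2(\delta,n)$, $P=P_2(\delta,n)$ and $Z=Z(\delta,n)$.

{\sf (1)} A hitting matrix has row sums $2$, so $\MinHit_\sigma\le h$. Apply Proposition~\ref{prop:nash}.

{\sf (2)} Fix an ordering of $V$. For each $X\subseteq V$, the linear form $b\mapsto b(\Gamma(X))-b(X)$ has coefficients in $\{-1,0,1\}$. By Lemmas~\ref{lem:hall} and~\ref{lem:sign}, a row of $P$ is realizable if and only if the same row of $Z$ is.

Suppose that an equilibrium attains the bound. Its hitting matrix is a $(2,h)$-cover. By Theorem~\ref{thm:euclid}, it equals $P$ for suitable orderings of the defenders and the vertices. So all rows of $P$ are realizable, and hence so are all rows of $Z$. Thus $G$ has a $\delta$-Euclidean Fractional Perfect Matching.

Conversely, suppose that $G$ has one. For the corresponding ordering, each row $i$ of $P$ is the vector of loads of some $\sigma_i\ge0$. The row sums to $2$, so $\sigma_i$ is a probability distribution on $E$. Take $w$ and $U_i$ from Proposition~\ref{prop:weights}, scaled by a common factor so that $\sum_vw(v)=\alpha$. Let every attacker play $w/\alpha$; then $\mathsf{A}=w$.

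Every vertex has $\Hit(v)=h$. If $\sigma_i(uv)>0$, then $p_{iu}$ and $p_{iv}$ are both positive, so the edge $uv$ earns defender $i$ exactly $2U_i$. No edge earns her more. By Proposition~\ref{prop:nash}, the profile is a Nash equilibrium with Defense-Ratio $1/h$.

{\sf (3)} Since $n>2\delta$, each row $b$ of $Z$ contains its largest entry $\delta$ at least twice. In $K_n$, this gives $b(X)\le b(\Gamma(X))$ for $|X|=1$. For $|X|\ge2$ we have $\Gamma(X)=V$. By Lemma~\ref{lem:hall}, every row is realizable.

{\sf (4)} Since $P$ is tight, $nh=\sum_v\Hit(v)\le\sum_{i,v}p_{iv}=2\delta$. Equality holds if and only if every column has a single nonzero entry. This happens if and only if there is no row stage, that is, if and only if $\delta$ divides $n$.
\end{proof}

For $\delta\ge n/2$, we have $\delta\ge\beta'(K_n)$, so $K_n$ admits Defense-Ratio $1$ by~\cite[Section 9]{MMP}. The least Defense-Ratio over $n$-vertex graphs is therefore determined for all $n$ and $\delta$. Here is one family of cases in explicit form.

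\begin{corollary}\label{cor:friend}
Assume that $n=2\delta+1$. The least expected fraction of escaping attackers, over all $n$-vertex graphs and their Nash equilibria, is the root $\varepsilon\in(0,\frac12)$ of $\varepsilon=(1-2\varepsilon)^\delta$. It satisfies $\varepsilon=(1+o(1))\ln n/n$. A graph attains it if and only if it is spanned by $\delta$ triangles that have one common vertex and are otherwise disjoint.
\end{corollary}

\begin{proof}
Each row of $P_2(\delta,n)$ consists of two entries $h$ and the entry $2-2h$ in the last column. So $1-h=(2h-1)^\delta$ with $h>\frac12$. This is the stated equation for $\varepsilon=1-h$, and its root is unique by monotonicity. As $\delta\to\infty$, we get $\varepsilon\to0$ and $\ln(1/\varepsilon)=(2+o(1))\delta\varepsilon$, which gives the estimate.

The nonzero entries of each row of $Z(\delta,n)$ are $\delta,\delta,1$, with the $1$ in the last column. These loads force the weights $\delta-\frac12,\frac12,\frac12$ on the three pairs of vertices. So they are realizable exactly when the three vertices form a triangle.
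\end{proof}

For instance, two defenders on five vertices catch at most $3/4$ of the attackers in equilibrium, and this is attained. The earlier bound is $4/5$.

\subsection{Complexity}

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item[\sf (1)] Fix an integer $k\ge2$. On instances with $n=k\delta$, recognizing Defense-Optimal graphs is polynomial if $k\in\{2,4,6\}$ and $\mathcal{NP}$-complete otherwise.
\item[\sf (2)] Fix $\delta\ge2$. On instances with $n>2\delta$, it is $\mathcal{NP}$-complete to recognize Defense-Optimal graphs, and also to recognize the graphs that attain the bound of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

The proof uses a padding lemma.

\begin{lemma}\label{lem:pad}
Let $c_1,\ldots,c_\delta$ be odd positive integers with sum $|V(H)|$, and let $k>2\max_jc_j$ be even. Let $G$ be the disjoint union of $H$ and cycles of lengths $k-c_1,\ldots,k-c_\delta$. Then $V(G)$ splits into $\delta$ good sets of size $k$ if and only if $V(H)$ splits into good sets of sizes $c_1,\ldots,c_\delta$.
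\end{lemma}

\begin{proof}
Each added cycle is a component of odd order. So it is a member of every spanning collection of disjoint edges and odd cycles, and it lies within one of the good sets. It has more than $k/2$ vertices, so each set contains exactly one added cycle. Removing these cycles leaves the required partition of $V(H)$. For the converse, adjoin the $j$th cycle to the $j$th set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
We use Proposition~\ref{prop:old} throughout. It places the recognition of Defense-Optimal graphs in $\mathcal{NP}$. For the bound of Theorem~\ref{thm:main}, guess the ordering of $V$ and test realizability by linear programming. The two problems coincide when $\delta<n/2$ divides $n$, as it will in all our reductions.

{\sf (1)} A good set of size $2$ or $4$ has a Perfect Matching. So for $k\in\{2,4\}$ the question is whether $G$ has one. A good set of size $6$ is spanned by three edges or by two triangles. Conversely, suppose that $a$ edges and $b$ triangles partition $V$, where $2a+3b=6\delta$. Then $3\mid a$ and $2\mid b$, so they can be grouped into good sets of size $6$. Whether the vertices of a graph can be partitioned into edges and triangles is decidable in polynomial time~\cite{CHP,HK}.

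For the other values of $k$, let $H$ be an instance of {\sf PARTITION INTO TRIANGLES}~\cite[GT11]{GJ} with $3\delta$ vertices. If $k\ge8$ is even, apply Lemma~\ref{lem:pad} with all $c_j=3$. If $k$ is odd, add $\delta(k-3)/2$ disjoint edges to $H$ as new components. Each good set of size $k$ contains an odd cycle, and $\delta$ disjoint odd cycles in $H$ must be triangles that partition $V(H)$. Conversely, each triangle of such a partition can be completed with $(k-3)/2$ of the added edges.

{\sf (2)} We reduce from {\sf 3SAT}. The idea that a short route must avoid blocking a second route is familiar from hardness proofs for disjoint paths with length constraints; compare~\cite{ET}. By adding unused variables and repeating clauses, assume that the numbers $N$ of variables and $M$ of clauses are odd and at least $3$. Put $\ell=3M$. Build a graph $H$ as follows, with cyclic indices.
\begin{itemize}
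\item Take vertices $y_1,\ldots,y_N$. Join $y_i$ to $y_{i+1}$ by two internally disjoint {\it literal paths}, one for each literal of variable $i$. For a literal with $r$ occurrences, the path consists of $r+1$ {\it segments} of length $\ell+2$, alternating with $r$ {\it occurrence edges}, one per occurrence.
\item Take vertices $z_1,\ldots,z_M$. For each occurrence edge $ab$ that belongs to clause $j$, add the edges $z_ja$ and $bz_{j+1}$.
\end{itemize}
Each literal path has odd length. Its inner vertices have a Perfect Matching that contains all its occurrence edges. In particular, $n_H=|V(H)|$ is even.

A cycle that uses an edge of a segment uses the whole segment, so it is longer than $\ell$. Any other cycle either has length $6$, or passes through every $z_j$ and through one occurrence edge of each clause. Cycles of the last kind have length $\ell$; call them {\it clause cycles}. An odd cycle that avoids all $z_j$ consists of one whole literal path for each variable, and every such choice of paths gives an odd cycle.

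We claim that $V(H)$ splits into good sets of sizes $\ell$ and $n_H-\ell$ if and only if the formula is satisfiable. Given such sets, each has odd size and so contains an odd cycle. The first cycle has length at most $\ell$, so it is a clause cycle. The second then avoids all $z_j$, and it selects one literal of each variable. Make the selected literals false. As the cycles are disjoint, the clause cycle exhibits a true literal in every clause.

Given a satisfying assignment, take a clause cycle through true literals as the first set. Its complement is spanned by the odd cycle formed by the paths of the false literals, together with the remaining matching edges inside the paths of the true literals. This proves the claim.

Finally, add $\delta-2$ disjoint triangles to $H$, and apply Lemma~\ref{lem:pad} to the resulting graph with sizes $\ell,\,n_H-\ell,\,3,\ldots,3$ and $k=2n_H$. Since $H$ has no triangle, the sets of size $3$ must be the added triangles. So the padded graph is Defense-Optimal if and only if the formula is satisfiable.
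\end{proof}

\section{Many Defenders}\label{sec:many}

For $n/2<\delta<\beta'(G)$, it is shown in~\cite{MMP} that the Defense-Ratio exceeds $1$. For a class that contains all bipartite graphs, we determine its least value. The result covers few defenders as well.

\begin{theorem}\label{thm:bipartite}
Assume that $G$ has an independent set of size $m=\beta'(G)$ and that $\delta<m$. Then the least Defense-Ratio of a Nash equilibrium is $1/\Phi_1(\delta,m)$.
\end{theorem}

\begin{proof}
Let $I$ be such a set, and put $h=\Phi_1(\delta,m)$. An edge contains at most one vertex of $I$. So the columns of a hitting matrix indexed by $I$ form a matrix with row sums at most $1$. Hence $\MinHit_\sigma\le h$ for every profile $\sigma$.

A Minimum Edge Cover has $m$ edges, so it has the form $\{e_v: v\in I\}$ with $e_v\cap I=\{v\}$. Index the columns of $P_1(\delta,m)=(p_{iv})$ by $I$, and let defender $i$ play $e_v$ with probability $p_{iv}$. Each vertex of $I$ is guarded with probability exactly $h$. Every other vertex lies on some $e_v$, so it is guarded with probability at least $h$.

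Take $w$ and $U_i$ from Proposition~\ref{prop:weights}, scaled so that $\sum_{v\in I}w(v)=\alpha$, and let every attacker play $w/\alpha$ on $I$. An edge earns defender $i$ either $0$ or $w(v)\Prop_i(v)\le U_i$ for some $v\in I$. The edges she uses earn exactly $U_i$. By Proposition~\ref{prop:nash}, this is a Nash equilibrium with Defense-Ratio $1/h$.
\end{proof}

For example, if $\delta=\beta'(G)-1$, the best equilibrium of a bipartite graph catches the fraction $h\in(0,1)$ given by $h+h^\delta=1$. For general graphs, the first half of the proof still gives a bound.

\begin{proposition}
If $\delta<\rho(G)$, every Nash equilibrium $\sigma$ satisfies
\[
\DR_\sigma\ge\frac{1}{\Phi_2(\delta,2\rho(G))}\ge\frac{\rho(G)}{\delta}.
\]
\end{proposition}

\begin{proof}
Take a maximum Fractional Independent Set $y$ with values in $\{0,\frac12,1\}$. Form a matrix from $2y(v)$ copies of each column $v$ of the hitting matrix. It has $2\rho(G)$ columns, and row $i$ sums to $2\sum_{uv\in E}\sigma_i(uv)(y(u)+y(v))\le2$. So $\MinHit_\sigma\le\Phi_2(\delta,2\rho(G))\le\delta/\rho(G)$.
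\end{proof}

\section{Worst-Case Nash Equilibria}\label{sec:worst}

The other extreme of the Defense-Ratio has a closed form for all graphs.

\begin{theorem}\label{thm:worst}
Let $\rho=\rho(G)$. For every $\delta\ge1$, the largest Defense-Ratio of a Nash equilibrium is
\[
\frac{1}{1-(1-1/\rho)^\delta}.
\]
An equilibrium attaining it is computable in polynomial time.
\end{theorem}

\begin{proof}
Compute a minimum Fractional Edge Cover $f$ and a maximum Fractional Independent Set $y$ by linear programming. Let all defenders play $f/\rho$ and all attackers play $y/\rho$. By complementary slackness, $f$ has load $1$, the least possible, at every attacked vertex. So the attacked vertices minimize $\Hit$, and $\Prop_i(v)$ is the same on all of them. An edge $uv$ therefore earns a fixed multiple of $y(u)+y(v)\le1$. Equality holds when $f(uv)>0$, again by complementary slackness. Thus the profile is a Nash equilibrium with $\MinHit=1-(1-1/\rho)^\delta$.

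Now consider any Nash equilibrium $\sigma$. Write $h=\MinHit_\sigma=1-(1-p)^\delta$, where $0<p\le1$. No defender gains by switching to $f/\rho$. Summing this over the defenders gives
\begin{equation}\label{eq:dev}
\alpha h\ \ge\ \frac1\rho\sum_v\mathsf{A}(v)\sum_i\Prop_i(v).
\end{equation}
Fix an attacked vertex $v$, so that $\Hit(v)=h$, and let $K$ be the number of defenders guarding it. Each of these sees $K-1$ others at $v$, and each remaining defender sees $K$. Hence
\[
\sum_i\Prop_i(v)=\mathbb{E}\Big[\mathbf{1}_{K>0}+\frac{\delta-K}{K+1}\Big]
=h-1+(\delta+1)\int_0^1\prod_j(1-zp_{jv})\,dz .
\]
The numbers $1-p_{jv}$ have geometric mean $1-p$. Since the geometric mean is superadditive, for $0\le z\le1$,
\[
\prod_j(1-zp_{jv})=\prod_j\big((1-z)+z(1-p_{jv})\big)\ge\big((1-z)+z(1-p)\big)^\delta=(1-zp)^\delta .
\]
So $\sum_i\Prop_i(v)$ is at least its value for a column with all entries equal to $p$. That value is $\delta\int_0^1(1-zp)^{\delta-1}dz=h/p$. Now~\eqref{eq:dev} gives $\alpha h\ge\alpha h/(\rho p)$. Therefore $p\ge1/\rho$, and $h\ge1-(1-1/\rho)^\delta$.
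\end{proof}

\section{Epilogue}\label{sec:end}

The divisibility condition of~\cite{MMP} is the case in which Euclid's algorithm on $(n,\delta)$ stops after one division. Running it to the end gives the least Defense-Ratio over $n$-vertex graphs for every $\delta<n/2$, together with the graphs that attain it.

We have not determined the least Defense-Ratio of each individual non-bipartite graph, and Theorem~\ref{thm:complexity} shows that comparing it with $n/(2\delta)$ is already hard. Three questions remain: ({\it i}) how well this ratio can be approximated in polynomial time; ({\it ii}) how hard it is to recognize $\delta$-Euclidean Fractional Perfect Matchings for a fixed non-integer ratio $n/\delta$; and ({\it iii}) how close to $1$ the Defense-Ratio can be, for a given $\delta$, over all graphs with $\beta'(G)>\delta$.

\begin{thebibliography}{99}

\bibitem{ADMS} E.~C. Akrida, A.~Deligkas, T.~Melissourgos and P.~G. Spirakis, ``Connected Subgraph Defense Games,'' {\it Algorithmica} 83 (2021), 3403--3431.

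\bibitem{BCDG} N.~Basilico, A.~Celli, G.~De Nittis and N.~Gatti, ``Team-Maxmin Equilibrium: Efficiency Bounds and Algorithms,'' arXiv:1611.06134.

\bibitem{CHP} G.~Cornu\'ejols, D.~Hartvigsen and W.~Pulleyblank, ``Packing Subgraphs in a Graph,'' {\it Operations Research Letters} 1 (1982), 139--143.

\bibitem{ET} T.~Eilam-Tzoreff, ``The Disjoint Shortest Paths Problem,'' {\it Discrete Applied Mathematics} 85 (1998), 113--138.

\bibitem{EL} M.~M. Etkind and N.~Lev, ``Support of Extremal Doubly Stochastic Arrays,'' arXiv:2207.08116.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, {\it Computers and Intractability}, Freeman, 1979.

\bibitem{HK} P.~Hell and D.~G. Kirkpatrick, ``Packings by Cliques and by Finite Families of Graphs,'' {\it Discrete Mathematics} 49 (1984), 45--59.

\bibitem{JPQST} A.~X. Jiang, A.~D. Procaccia, Y.~Qian, N.~Shah and M.~Tambe, ``Defender (Mis)coordination in Security Games,'' {\it Proceedings of IJCAI 2013}.

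\bibitem{LSV} J.~Lou, A.~M. Smith and Y.~Vorobeychik, ``Multidefender Security Games,'' arXiv:1505.07548.

\bibitem{L} M.~Loukaki, ``Doubly Stochastic Arrays with Small Support,'' arXiv:2202.00639.

\bibitem{MMP} M.~Mavronicolas, B.~Monien and V.~G. Papadopoulou, ``How Many Attackers Can Selfish Defenders Catch?'' arXiv:0812.4206; journal version in {\it Discrete Applied Mathematics} 161 (2013), 2563--2586. Section numbers refer to the arXiv version.

\bibitem{MPPPS} M.~Mavronicolas, V.~G. Papadopoulou, G.~Persiano, A.~Philippou and P.~G. Spirakis, ``The Price of Defense and Fractional Matchings,'' {\it Proceedings of ICDCN 2006}, LNCS 4308, 115--126.

\bibitem{S} A.~Schrijver, {\it Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{SK} B.~von Stengel and D.~Koller, ``Team-Maxmin Equilibria,'' {\it Games and Economic Behavior} 21 (1997), 309--321.

\end{thebibliography}

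\end{document}
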